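# The risk curve of a single draw: Fractional Brownian fluctuations of the generalization error for $l_1$ penalized interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk curves for overparametrized regression are computed in a limit where they are smooth, but one data set produces one random curve. We determine the local law of that curve for minimum $l_1$-norm interpolation in Misparametrized Sparse Regression (MiSpaR), where $m$ noisy measurements are fitted with a growing number $p$ of Gaussian features. To the right of the overfitting peak, the difference between the generalization error (*GE*) of a single draw and the analytical curve converges locally to fractional Brownian motion with Hurst index $1/3$. Over $L$ added features, with $1\ll L\le m^{1-\epsilon}$, this difference moves by an explicit constant times $m^{-5/6}L^{1/3}$. One feature changes *GE* by order $m^{-5/6}$, against $O(1/m)$ for the $l_2$ penalty. Consequently the slope of the analytical curve cannot be detected over fewer than $m^{1/4}$ features, a single curve has nearly of order $m$ peaks, and its total variation diverges. The proof compares the joint law of two interpolators with a product measure, accurately enough to resolve a cancellation between the two leading terms in the change of *GE*.

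## 1 Introduction

The generalization error of an interpolating estimator need not be monotone in the number of fitting parameters [4, 9]. Mitra [13] introduced MiSpaR to separate the overfitting peak at $p=m$ from the onset of good generalization, and used the cavity method to compute risk curves for $l_2$ and $l_1$ penalties. Building on the theory of the LASSO [3], Li and Wei [11] proved the $l_1$ formula and showed that the limiting curve can descend more than twice. Sharp rates for $p\gg m$ are given in [18, 10]. For the $l_2$ penalty, further peaks can be created by designing the features [6].

These results concern a limit, an average, or one value of $p$. Choosing a model size requires comparing different values of $p$ on the *same* data. Figure 2 of [13] shows such a single draw, with visible scatter around the theory. What is the law of this scatter, and when does the analytical curve tell us whether adding features will help? We answer both questions for $l_1$ interpolation. The scatter is a rough Gaussian process, and it is present at all levels of overparametrization.

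The closest fluctuation results we know concern one model size. They include a central limit theorem for smooth, strongly convex penalties [12], a variance bound for the $l_1$ norm of the interpolator [10], and a Poisson limit for the smallest LASSO coefficients at fixed regularization [14]. The step-like response of a finite $l_1$ problem was discussed in [15]. Fractional exponents on the recovery phase boundary were derived by the cavity method in [13, 16].

Several ideas in the proof have precedents. Fleury [8] found the determinant-weighted law of a facet of a Gaussian polytope. The Kac–Rice formula was applied to convex risk minimization in [2]. Two estimators sharing a design were analyzed in [5] by conditioning on the first. A cubic relation between excess cost and distance from the optimum is familiar from random combinatorial optimization [1].

### 1.1 Summary of Results

1. After subtraction of the analytical curve, the risk curve of a single draw converges to fractional Brownian motion with Hurst index $1/3$. This holds on every window of $L$ features with $1\ll L\le m^{1-\epsilon}$, and the amplitude is explicit (Theorem 1).

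2. The change in *GE* due to one feature, multiplied by $m^{5/6}$, has an explicit symmetric limit law (Theorem 2).

3. If $1\ll L\ll m^{1/4}$, adding $L$ features helps with probability tending to $1/2$, whatever the slope of the analytical curve. We give the crossover at $L\asymp m^{1/4}$ (Corollary 3).

4. On any interval of $p/m$ to the right of the overfitting peak, a single curve has $m^{1-o(1)}$ peaks and total variation at least $m^{1/6-o(1)}$ (Corollary 3).

The design is Gaussian and the noise level is positive throughout. Convergence of processes means convergence of finite-dimensional distributions.

## 2 Model: Misparametrized Sparse Regression on one data set

### 2.1 Generative Model

The measurements are
$$y_i=\sum_{j=1}^n x_{ij}\beta_j+\sigma\xi_i,\qquad i=1,\dots,m,$$
with $\sigma>0$ and independent $x_{ij}\sim N(0,1/n)$, $\xi_i\sim N(0,1)$ and $\beta_j\sim(1-\rho)\delta_0+\rho\pi$. Here $\pi$ is any sub-Gaussian law with second moment one. For $j>n$ there are extra features with the same distribution, and $\beta_j=0$.

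We fix $P=O(m)$ exceeding $n$ and every model size considered. Then $X$ is $m\times P$, and $A=\sqrt n\,X$ has standard Gaussian entries. The limit is
$$m\to\infty,\qquad m/n\to\alpha\in(0,\infty),\qquad p/m\to\mu\in(1,\infty),\qquad \mu\alpha\ne1.$$

### 2.2 Inference Model

The interpolator using the first $p$ features is
$$b=b(p)=\operatorname{argmin}\{|b|_1:\ Xb=y,\ b_j=0\text{ for }j>p\}.$$
The same $X,\beta,\xi$ are used for every $p$. Put
$$u=b-\beta,\qquad R^2=n\sigma^2+|u|^2,\qquad r(p)=R^2/m.$$
Averaging over the test point only, the normalized generalization error is
$$GE(p)=\frac{m}{n}\,\frac{r(p)}{\sigma^2+\rho},$$
so it suffices to study $r$.

Almost surely the columns of $X$ are in general position (cf. [17]) and $y$ is not spanned by fewer than $m$ of them. Hence $b$ is unique and its support $S$ has exactly $m$ elements. There is a unique dual vector $w\in\mathbb R^m$ for which $v=A^Tw$ satisfies
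$$v_j=\operatorname{sign}b_j\quad(j\in S),\qquad |v_j|\le1\quad(j\le p).$$
The entries $v_j$ with $j>p$ are unconstrained. We write $\omega=|w|$.

## 3 Risk Curves

### 3.1 The Analytical Curve: Formulae

Let $\eta(z;\theta)=\operatorname{sign}(z)(|z|-\theta)_+$. The cavity model $Q_{\nu,\theta}$ is the following product law for $(\beta,b,v)$, in which the $g_j$ are independent standard Gaussians:
$$z_j=\beta_j+\nu g_j,\qquad b_j=\eta(z_j;\theta)\mathbf 1_{j\le p},\qquad v_j=(z_j-b_j)/\theta. \tag{1}$$
In this model $u+\theta v=\nu g$. Define $(\nu_p,\theta_p)$ by
$$m\nu^2=n\sigma^2+\mathbb E|u|^2,\qquad \mathbb E|S|=m. \tag{2}$$
These are the equations of [13] in the interpolating limit, where $\nu$ is called $\sigma_\xi$. The analytical risk curve is $p\mapsto\nu_p^2$. We write $r_\infty(\mu)$ for its limit.

Three constants enter the results. They are limits of quantities computed at $(\nu,\theta)=(\nu_p,\theta_p)$:
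$$a=\lim\frac1m\sum_{j\le p}(\text{density of }|z_j|\text{ at }\theta),$$
$$\upsilon=\lim\frac1m\sum_{j\le p}\mathbb E[g_j^2;|z_j|>\theta]-\nu^2a^2,\qquad \Lambda=\mathbb E\,\eta(\beta_*+\nu Z;\theta)^2.$$
Here $Z\sim N(0,1)$, and $\beta_*$ is an independent coefficient of a newly added feature. It has the law of $\beta_1$ in the underspecified case $\mu\alpha<1$, and is zero in the overspecified case $\mu\alpha>1$.

The constant $\upsilon$ is the variance of $g_j\operatorname{sign}z_j$ on the support. By (2), $0<\nu^2\upsilon\le\nu^2-\sigma^2/\alpha$. Set
$$\kappa=\frac a{\sqrt{2\pi}},\qquad \Gamma=2\nu\sqrt{\frac{\upsilon}{1-\upsilon}}\,\Bigl(\frac3{2\kappa}\Bigr)^{1/3}.$$

### 3.2 Single-Draw Curves: Formulae

Let $\mathcal B$ be fractional Brownian motion with Hurst index $1/3$. This is the centered Gaussian process with $\mathcal B(0)=0$ and $\mathbb E(\mathcal B(s)-\mathcal B(s'))^2=|s-s'|^{2/3}$.

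**Theorem 1.** *Let $L\to\infty$ with $L\le m^{1-\epsilon}$ for some $\epsilon>0$, and put $p_s=p+\lfloor sL\rfloor$. Then, as processes in $s\ge0$,*
$$\frac{m^{5/6}}{\Gamma(\Lambda L)^{1/3}}\Bigl[\bigl(r(p_s)-\nu_{p_s}^2\bigr)-\bigl(r(p)-\nu_p^2\bigr)\Bigr]\Longrightarrow\mathcal B(s).$$

**Theorem 2.** *With $Z'\sim N(0,1)$ independent of $(\beta_*,Z)$,*
$$m^{5/6}\bigl(r(p+1)-r(p)\bigr)\Longrightarrow\Gamma\,|\eta(\beta_*+\nu Z;\theta)|^{2/3}Z'.$$

For the $l_2$ penalty, the rank-one update formula gives a one-step change of $O_{\mathbb P}(1/m)$.

**Corollary 3.** *(a) If $L\to\infty$ and $L/m^{1/4}\to x\in[0,\infty)$, then, with $\Phi$ the normal distribution function,*
$$\mathbb P\bigl(GE(p+L)<GE(p)\bigr)\to\Phi\Bigl(-\frac{r_\infty'(\mu)\,x^{2/3}}{\Gamma\Lambda^{1/3}}\Bigr).$$

*(b) Let $1<\mu_1<\mu_2$, and let $N_m\to\infty$ arbitrarily slowly. With probability tending to one, the curve $GE(p)$ on $\mu_1m\le p\le\mu_2m$ has at least $m/N_m$ peaks and total variation at least $m^{1/6}/N_m$.*

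A peak here is a run of equal values that exceeds both neighboring values.

The difficulty is a cancellation. If $h$ is the change in $b$, then $R^2$ changes by $2u\cdot h+|h|^2$. For one added feature both terms are of order $m^{1/3}$, and we must identify their sum, which is of order $m^{1/6}$.

### 3.3 The Analytical Curve: Derivation

This section recovers the known limit of $r(p)$, in the quantitative form needed later. "With high probability" means with probability tending to one. We write $Y\prec Y'$ or $Y=O_\prec(Y')$ if, for every $\epsilon'>0$, $|Y|\le m^{\epsilon'}Y'$ with high probability.

**Lemma 4.** *Under $Q_{\nu,\theta}$ let*
$$F_1=\nu^2-(n\sigma^2+\mathbb E|u|^2)/m,\qquad F_2=\mathbb E|S|/m-1.$$
*Equations (2) have a unique solution, which stays in a compact subset of $(0,\infty)^2$. On compact sets,*
$$|(\nu,\theta)-(\nu_p,\theta_p)|\le C(|F_1|+|F_2|).$$
*The solution is a $C^1$ function of $(p/m,m/n)$ away from $p=n$. If $\theta/\nu$ stays in a compact subset of $(0,\infty)$ and $F_1/\nu^2,F_2\to0$, then $\nu$ stays bounded.*

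*Proof.* If $\nu\to\infty$ and $\theta/\nu\to\tau>0$, then
$$F_2\to\mu\mathbb P(|Z|>\tau)-1,\qquad F_1/\nu^2\to1-\mu\mathbb E\eta(Z;\tau)^2.$$
Integration by parts gives $\mathbb E\eta(Z;\tau)^2<\mathbb P(|Z|>\tau)$. This proves the last claim. It also gives existence and compactness: solve $F_2=0$ for $\theta$, and note that $F_1$ is negative at $m\nu^2=n\sigma^2$ and positive for large $\nu$.

Put $\omega=\nu/\theta$. Let $V_j=|\cdot|$ for $j\le p$, and let $V_j$ be the convex indicator of $\{0\}$ for $j>p$. Define
$$\Psi(\nu,\omega)=\frac{\omega(m\nu^2+n\sigma^2)}{2\nu}+\sum_j\mathbb E\min_x\Bigl\{V_j(\beta_j+x)+\frac{\omega x^2}{2\nu}-\omega g_jx\Bigr\}.$$
The minimizer is $u_j$, and $\mathbb E\,g\cdot u=\nu\,\mathbb E|S|$. Hence
$$\partial_\nu\Psi=\frac{m\omega F_1}{2\nu^2},\qquad \partial_\omega\Psi=-m\Bigl(\frac{F_1}{2\nu}+\nu F_2\Bigr).$$
Joint convexity in $(x,\nu)$ gives $\partial_\nu^2\Psi\ge\omega n\sigma^2/\nu^3$. Direct differentiation gives $\partial_\omega^2\Psi=-\theta^2\mathbb E|S|/(\nu\omega)$. Thus $(\partial_\nu\Psi,-\partial_\omega\Psi)/m$ is strongly monotone on compact rectangles. Uniqueness and stability follow, and the implicit function theorem gives smoothness. ∎

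We use the Kac–Rice formula in the following form [7, Ch. 6]. Let $\Xi$ be a Gaussian vector. Let $H(\Xi,x)\in\mathbb R^d$ be smooth, affine in $\Xi$, and nondegenerate Gaussian with density $f_x$ for each $x$ in an open subset of $\mathbb R^d$. For measurable $\varphi\ge0$,
$$\mathbb E\sum_{x:\,H=0,\ \det\partial_xH\ne0}\varphi(\Xi,x)=\int f_x(0)\,\mathbb E\bigl[\varphi\,|\det\partial_xH|\bigm|H(\Xi,x)=0\bigr]dx. \tag{3}$$
This is the coarea formula applied to the two projections of the manifold $\{H=0\}$. Stirling's formula also gives
$$|\mathbb S^{d-1}|\,(d-1)!\,(2\pi d)^{-d/2}e^{d/2}=O(1). \tag{4}$$

**Proposition 5.** *Let $Q=Q_{\nu_p,\theta_p}$ and $\Sigma=\mathrm{Id}-uu^T/R^2$.*

*(a) There is an event $G$ of high probability, determined by $(\beta,b,v,w)$, on which $\omega-\nu_p/\theta_p\to0$. For every measurable $\mathcal A$,*
$$\mathbb P\bigl(G,\ (\beta,b,v)\in\mathcal A\bigr)\le e^{C\log^2m}Q(\mathcal A)^{1/2}.$$

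*(b) Given $(\beta,b,v,w)$, write $A=wv^T/\omega^2+UB$, where $U$ is an isometry from $\mathbb R^{m-1}$ onto $w^\perp$. Let $\mathbb P_0$ be the law under which $B$ has independent $N(0,\Sigma)$ rows. The conditional law of $B$ has a density $W\propto(\det A_S)^2$ with respect to $\mathbb P_0$, and $\mathbb E_0W^2\le m^2$.*

*Proof.* Fix $\beta$, the support and the signs. Apply (3) to
$$H=(Au-\sigma\sqrt n\,\xi,\ A^Tw-v),\qquad x=(b_S,v_{S^c},w).$$
The Jacobian is $(\det A_S)^2$. Rotate $w$ to the first axis. Given $H=0$, the first row of $A$ is $v/\omega$ and the other rows are independent $N(0,\Sigma)$. By Gram–Schmidt, $(\det A_S)^2$ is then a constant times a product of independent $\chi^2_1,\dots,\chi^2_{m-1}$ variables. Hence $\mathbb E_0W^2=m(m+1)/2$, which proves (b).

Since $\Sigma\preceq\mathrm{Id}$, we have $\mathbb E_0(\det A_S)^2\le m!/\omega^2$. The density of $(b_S,v_{S^c},\omega)$ is therefore at most
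$$\frac{|\mathbb S^{m-1}|\,\omega^{m-3}\,m!}{(2\pi R^2)^{(m-1)/2}(2\pi\omega^2)^{P/2}(2\pi n\sigma^2)^{1/2}}\exp\Bigl(-\frac{|v|^2}{2\omega^2}-\frac{(u\cdot v)^2}{2\omega^2n\sigma^2}\Bigr).$$
Take $\nu=R/\sqrt m$ and $\theta=\nu/\omega$. For the same support and signs, $Q_{\nu,\theta}$ has conditional density
$$(2\pi)^{-P/2}\nu^{-m}\omega^{m-P}\exp\bigl(-\tfrac12|u/\nu+v/\omega|^2\bigr). \tag{5}$$
Completing the square in $u\cdot v$ shows that the first exponent exceeds the second by at most $m/2$. By (4), the ratio of the densities is at most $Cm\nu/\omega^3$.

With high probability, the singular values of the first $p$ columns of $A$ are of order $\sqrt m$, and $\|A\|\le C\sqrt m$. These bounds give $c\le\omega\le C$ and $|v|\le C\sqrt m$. Comparison with the least-squares interpolator gives $c\le\nu\le C\sqrt m$.

Round $(\nu,\omega)$ to a grid of mesh $1/m$, which changes (5) by a bounded factor. On each of the polynomially many cells, the law of $(\beta,b,v)$ is at most $m^CQ_{\nu,\theta}$, restricted to
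$$|S|=m,\qquad |R^2/m-\nu^2|\le C\nu/m.$$
By Bernstein's inequality this restriction has probability at most $e^{-c\log^2m}$, unless $|F_1|/\nu^2+|F_2|\le C\log m/\sqrt m$. By Lemma 4, the remaining cells lie within $C\log m/\sqrt m$ of the solution of (2). Let $G$ be the event that the above bounds on $\omega,\nu,|v|$ hold and that one of these cells occurs.

A parameter change of size $\delta$ changes the one-coordinate log-density in (5) by $O(\delta)(1+\beta_j^2+g_j^2)$. The corresponding likelihood ratio thus has second moment $1+O(\delta^2)$. Multiplying over coordinates and applying Cauchy–Schwarz proves (a). ∎

From now on $(\nu,\theta)=(\nu_p,\theta_p)$. Part (a) transfers all estimates whose failure probability under $Q$ is $e^{-m^c}$. In particular,
$$R^2-m\nu^2\prec\sqrt m,\qquad |u|_\infty+|v|_\infty+|b|_\infty\prec1,$$
and $\Sigma\succeq c\,\mathrm{Id}$ with high probability. Also, with high probability,
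$$\min_{j\in S}|b_j|\ge e^{-\log^3m},\qquad \|A_S^{-1}\|\le e^{\log^2m}. \tag{6}$$
The first bound follows from (a), since the $z_j$ have bounded densities. For the second, under $\mathbb P_0$ the singular values of $A_S\Sigma_{SS}^{-1/2}$ are distributed as those of a square Gaussian matrix with one row rescaled to length of order $\sqrt m$. Thus $\mathbb P_0(\|A_S^{-1}\|>x)\le m^C/x$, and we apply (b) and Cauchy–Schwarz.

**Lemma 6.** *Let $1\le L=o(m)$. There are independent standard Gaussians $Z_j$, independent of $\beta$, such that*
$$\sum_{p<j\le p+L}(\theta v_j-\beta_j-\nu Z_j)^2=o_{\mathbb P}(L).$$

*Proof.* Let superscripts $\le$ and $>$ denote restriction to $j\le p$ and $j>p$. Put
$$N=\sigma\sqrt n\,\xi+A^>\beta^>=A^\le u^\le,\qquad T^2=n\sigma^2+|\beta^>|^2.$$
The pair $(b,w)$ is determined by $(\beta,A^\le,N)$. Gaussian conditioning on these variables gives
$$v^>=\frac{N\cdot w}{T^2}\,\beta^>+\omega\Bigl(\mathrm{Id}-\frac{\beta^>\beta^{>T}}{T^2}\Bigr)^{1/2}Z.$$
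Here $N\cdot w=u^\le\cdot v^\le$. Under $Q$, equations (2) give
$$\theta\,\mathbb E\,u^\le\cdot v^\le=m\nu^2-\mathbb E|u^\le|^2=\mathbb ET^2.$$
Proposition 5 therefore implies $\theta N\cdot w/T^2\to1$ and $\theta\omega-\nu\to0$ in probability. On the $L$ coordinates in question, the rank-one correction to $Z$ has squared norm $O_{\mathbb P}(L/m)$. ∎

### 3.4 Single-Draw Curves: Derivation

Fix $p'=p+L$ with $1\le L\le m^{1-\epsilon}$. Let $\Delta$ be any number within constant factors of $(L/m)^{1/3}$, so that $cm^{-1/3}\le\Delta\le m^{-c}$. Write $b',v',w',S'$ for the solution at $p'$, and put $h=b'-b$. Since $Ah=0$, we have $v\cdot h=v'\cdot h=0$.

Call $j\le p$ *old* and $p<j\le p'$ *new*. Define
$$\mathcal E=\sum_{j\text{ new}}\eta(\theta v_j;\theta)^2.$$
If $\mathcal E=0$, then $w$ remains dual feasible and $h=0$. In Sections 3.4.1 and 3.4.2, all statements are restricted to the event $\mathcal E\ge L/\log m$.

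#### 3.4.1 *A product law for two model sizes*

For parameters $\mathcal P=(t,\vartheta,\psi,\chi)$ with $t,\vartheta>0$, define $Q_{\mathcal P}$ as follows. Draw $(\beta,b,v)$ from $Q$, draw an independent standard Gaussian vector $\zeta$, and set
$$k=\psi v+\chi u+t\zeta,\qquad b_j'=\eta(b_j+\vartheta v_j+k_j;\vartheta)\mathbf 1_{j\le p'},\qquad h+\vartheta(v'-v)=k. \tag{7}$$

**Proposition 7.** *Put $\varepsilon_m=e^{-\log^4m}$. There is a deterministic set of $e^{O(\log^4m)}$ parameter values, and a random element $\hat{\mathcal P}=(t,\vartheta,\psi,\chi)$ of this set, with the following properties. They hold after modifying $b'$ by at most $\varepsilon_m^{1/2}$, without changing its signs or $v'$.*

*(a) With high probability $t,\vartheta\ge e^{-2\log^3m}$ and, up to errors $O(\varepsilon_m^{1/2})$,*
$$v\cdot h=v'\cdot h=0,\qquad u\cdot h=\chi R^2,\qquad |h|^2=(m-1)t^2+\chi^2R^2. \tag{8}$$

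*(b) If $Q_{\mathcal P}(\mathcal A_{\mathcal P})\le e^{-m^c}$ for every $\mathcal P$ in the set, then with high probability $(\beta,b,v,b',v')\notin\mathcal A_{\hat{\mathcal P}}$.*

*Proof.* Replace the constraint $Ah=0$ by $Ah=\varepsilon_m\xi'$, where $\xi'$ is an independent standard Gaussian vector. By (6) at $p'$, with high probability this is a modification of the stated kind. Its purpose is to give the solution a density.

Write $w'=(1+\gamma)w+Uw_\perp$. Put $M=m-1$, $\omega'=|w_\perp|$ and $\tilde v=v'-(1+\gamma)v$. Define
$$Mt^2=h^T\Sigma h+\varepsilon_m^2,\qquad \chi=\frac{u\cdot h}{R^2},\qquad \vartheta=\frac t{\omega'},\qquad \psi=\vartheta\gamma.$$
These parameters satisfy (8).

We first restrict their range. With high probability, $|\gamma|,\omega'\le C$ and $|h|,|v'|\le m^C$. Since $\mathcal E>0$, a new feature enters the support, so (6) at $p'$ gives $t\ge e^{-\log^3m}/m$.

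We also have $\omega'\ge1/m$. Otherwise $|\tilde v|_\infty\le Cm^{-1/2}$. Some old $j\in S'$ has $|v_j'|=1\ge|v_j|$, which forces $|1+\gamma|\ge1-Cm^{-1/2}$. Some new $j$ has $|v_j|\ge1+c/\sqrt{\log m}$, and then $|v_j'|>1$, a contradiction.

Condition on $(\beta,b,v,w)$, work under $\mathbb P_0$, and fix $S'$ and its signs. The optimality equations are
$$v\cdot h=\varepsilon_m\,w\cdot\xi',\qquad Bh=\varepsilon_mU^T\xi',\qquad B^Tw_\perp=\tilde v.$$
Apply (3) with unknowns $(b'_{S'},v'_{S'^c},\gamma,w_\perp)$. The Jacobian is the squared determinant of the columns $S'$ of the matrix obtained by stacking $v^T$ on $B$.

Rotate $w_\perp$ to the first axis. Given the equations, one row of $B$ equals $\tilde v/\omega'$. The other $M-1$ rows are independent centered Gaussians with covariance at most $\mathrm{Id}$. The expected Jacobian is thus at most $(M-1)!\,|v|^2|\tilde v|^2/\omega'^2$.

Since $\Sigma^{-1}=\mathrm{Id}+uu^T/(n\sigma^2)$, the density of $(b'_{S'},v'_{S'^c},\gamma,\omega')$ in the above range is at most
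$$\frac{m^C}{\varepsilon_m^2}\,\frac{|\mathbb S^{M-1}|\,\omega'^{M-1}(M-1)!}{(2\pi Mt^2)^{(M-1)/2}(2\pi\omega'^2)^{P/2}}\exp\Bigl(-\frac{\vartheta^2}{2t^2}\Bigl[|\tilde v|^2+\frac{(u\cdot\tilde v)^2}{n\sigma^2}+\frac{(h\cdot\tilde v)^2}{\varepsilon_m^2}\Bigr]\Bigr).$$
The conditional density under $Q_{\mathcal P}$ is
$$(2\pi)^{-P/2}t^{-m}\omega'^{m-P}\exp\bigl(-|h-\chi u+\vartheta\tilde v|^2/2t^2\bigr).$$
Complete the squares in $u\cdot\tilde v$ and $h\cdot\tilde v$. The first exponent exceeds the second by at most
$$\frac{|h-\chi u|^2+\chi^2n\sigma^2+\varepsilon_m^2}{2t^2}=\frac M2.$$
By (4), the density ratio is at most $m^C\varepsilon_m^{-2}$.

Let $\hat{\mathcal P}$ be the parameters rounded to a grid of mesh $\varepsilon_m$. Rounding changes the second density by a bounded factor and preserves (a). Hence the $\mathbb P_0$-probability that the solution is in range, rounds to $\mathcal P$ and lies in $\mathcal A_{\mathcal P}$ is at most
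$$e^{C\log^4m}\,Q_{\mathcal P}(\mathcal A_{\mathcal P}\mid\beta,b,v).$$
Restore the weight $W$ by Cauchy–Schwarz. Then average over $(\beta,b,v,w)$ on $G$, using Jensen's inequality and Proposition 5(a). The resulting bound is $e^{C\log^4m}Q_{\mathcal P}(\mathcal A_{\mathcal P})^{1/4}$. Summing over the grid proves (b). ∎

We may now write the data in the form (7) and apply Bernstein's inequality as though the parameters were fixed. Truncating $\beta_j,g_j,\zeta_j$ at $m^{\epsilon'}$ gives the rule we use:

> A sum over coordinates whose terms are $O_\prec(K)$, with $N$ nonzero terms in expectation, differs from its $Q_{\mathcal P}$-mean by $O_\prec(K(\sqrt N+1))$.

The errors in (8) are smaller than every fixed power of $t$, $\vartheta$ and $1/m$, and we omit them.

#### 3.4.2 *The increment of the risk*

Define
$$I=\{j:|b_j|>\sqrt\Delta\},\qquad \mathcal V=\{x:\ \operatorname{supp}x\subset I,\ v\cdot x=0\}.$$
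Let $e$ be the projection of $h$ onto $\mathcal V$ for the inner product $\langle x,x'\rangle_\Sigma=x^T\Sigma x'$.

**Proposition 8.** *With high probability no coordinate in $I$ changes sign. Moreover,*
$$|h|^2=(1+o_{\mathbb P}(1))\,m\Bigl(\frac{3\mathcal E}{2\kappa m}\Bigr)^{2/3},\qquad |h-e|^2\prec m\Delta^{5/2},\qquad u\cdot h\prec m\Delta^2, \tag{9}$$
*and*
$$m\bigl(r(p')-r(p)\bigr)=m(\nu_{p'}^2-\nu_p^2)+2u\cdot e+O_\prec(\sqrt m\,\Delta^{5/4}). \tag{10}$$

*Proof.* **Step 1: few signs change.** Let $\mathcal C$ be the set of old $j$ with $\operatorname{sign}b'_j\ne\operatorname{sign}b_j$, where $\operatorname{sign}0=0$. For old $j$, the product $(v'_j-v_j)h_j$ is nonnegative and vanishes outside $\mathcal C$. Thus (8) gives
$$\sum_{j\in\mathcal C}(v_j'-v_j)h_j=\sum_{j\text{ new}}(v_j-v_j')h_j\prec L. \tag{11}$$
Put $D_j=\min\{1,|b_j|+1-|v_j|\}$, and define $D_j'$ likewise. Each term on the left is at least $D_jD_j'$. By Proposition 5 at $p$ and at $p'$, only $O_\prec(m\Delta)$ old indices have $\min(D_j,D_j')\le\Delta$. Consequently
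$$|\mathcal C|\prec m\Delta+L/\Delta^2\prec m\Delta.$$

**Step 2: the size of the parameters.** Put $K=t+|\psi|+|\chi|$, so that $|k|_\infty\prec K$. For old $j$ we have $b_j=\eta(b_j+\vartheta v_j;\vartheta)$. Hence $|h_j|$ and $\vartheta|v'_j-v_j|$ are at most $|k_j|$, and $h_j=k_j\mathbf 1_{j\in S}$ outside $\mathcal C$. For new $j$ we have $h_j=\vartheta\,\eta(v_j+k_j/\vartheta;1)$.

If $K\le\vartheta$, the right side of (11) therefore equals
$$\vartheta\bigl(\mathcal E/\theta^2+O_\prec(LK/\vartheta)\bigr), \tag{12}$$
while the left side is $O_\prec(m\Delta K^2/\vartheta)$. Since $\mathcal E\ge L/\log m$, this rules out $K/\vartheta\le m^{-\epsilon'}\Delta$ for any $\epsilon'>0$. So $\vartheta\Delta\prec K$.

The equations $v\cdot h=0$ and $u\cdot h=\chi R^2$ now give
$$\begin{pmatrix}|S|&v_S\cdot u_S\\ v_S\cdot u_S&|u_S|^2-R^2\end{pmatrix}\begin{pmatrix}\psi\\ \chi\end{pmatrix}\prec\sqrt m\,t+m\Delta K+L(\vartheta+K)\prec m\Delta K. \tag{13}$$
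The matrix has entries $O(m)$ and determinant at most $-mn\sigma^2$. Hence
$$|\psi|+|\chi|\prec\Delta t,\qquad \vartheta\Delta\prec t.$$
In particular $k_j/t=\zeta_j+o(1)(|u_j|+|v_j|)$.

An index $j\in S$ belongs to $\mathcal C$ exactly when $-v_jk_j\ge|b_j|$. An old index outside $S$ belongs to $\mathcal C$ if $\operatorname{sign}(v_j)k_j>\vartheta(1-|v_j|)$. The expected numbers of such indices are at least $cm\min(t,1)$ and $cm\min(t/\vartheta,1)$ respectively. Step 1 therefore gives $t\prec\Delta$ and $t/\vartheta\prec\Delta$. In particular $|k|_\infty=o(\vartheta)$, so no coefficient jumps from one nonzero sign to the other.

The gaps $|b_j|$ for $j\in S$, and $\theta(1-|v_j|)$ for old $j\notin S$, each have total density $(a+o(1))m$ near zero. The expected numbers of old indices leaving and entering the support are thus
$$(\kappa+o(1))\,mt\qquad\text{and}\qquad(\kappa+o(1))\,mt\,\theta/\vartheta.$$
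The second is $m^{1+o(1)}\Delta$, which dominates both $L$ and its own fluctuations. Since $|S|=|S'|$, we conclude that $\vartheta/\theta\to1$ and $t=m^{o(1)}\Delta$.

Each of these two groups contributes
$$(1+o(1))\frac{am}{\theta}\int_0^\infty x\,\mathbb E(tZ-x)_+\,dx=(1+o(1))\frac{\kappa mt^3}{3\theta}$$
to the mean of the left side of (11). Its fluctuation is $O_\prec(\Delta^2\sqrt{m\Delta})$, which is negligible. Comparison with (12) gives
$$\tfrac23\kappa mt^3=(1+o_{\mathbb P}(1))\,\mathcal E.$$
Together with (8) and $\chi\prec\Delta^2$, this proves the first and third estimates in (9).

**Step 3: a finer estimate of $\vartheta$.** Put $\delta=\vartheta+\psi-(1+\chi)\theta$. The argument of $\eta$ in (7) is
$$\beta_j+(1+\chi)\nu g_j+\delta v_j+t\zeta_j. \tag{14}$$
Use $u+\theta v=\nu g$ and $\partial v_j/\partial z_j=\mathbf 1_{j\notin S}/\theta$. Integration by parts in $g$ gives, under any $Q_{\mathcal P}$,
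$$\nu^{-2}\,\mathbb E(u+\theta v)\cdot h=(1+\chi)\mathbb E|S'|-m+\frac\delta\theta\,\mathbb E|S'\setminus S|. \tag{15}$$
By (8) and concentration, the left side is $\chi m+O_\prec(\sqrt m\Delta)$.

In the data $|S'|-|S|=0$. This difference is a sum with $O_\prec(m\Delta)$ nonzero terms, so $\mathbb E|S'|-m\prec\sqrt{m\Delta}$. Since $\mathbb E|S'\setminus S|=m^{1+o(1)}\Delta$, we obtain
$$\delta\prec(m\Delta)^{-1/2}.$$

**Step 4: removing $e$.** Since $|k|_\infty\prec\Delta$, no sign changes on $I$, and $h_I=k_I$. Put $x=h-e$, which agrees with $h$ outside $I$. Orthogonality to $\mathcal V$ says that $(\Sigma x)_I$ is a multiple of $v_I$. Thus there are $\bar\psi,\bar\chi$ with
$$x_I=\bar\psi v_I+\bar\chi u_I,\qquad v\cdot x=0,\qquad u\cdot x=\bar\chi R^2. \tag{16}$$
Subtract these equations from (8). The pair $(\psi-\bar\psi,\chi-\bar\chi)$ then solves the system in (13) with $I$ in place of $S$ and right side $-t(v_I\cdot\zeta_I,\ u_I\cdot\zeta_I)$. Hence
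$$|\psi-\bar\psi|+|\chi-\bar\chi|\prec\Delta/\sqrt m,\qquad |\bar\psi|+|\bar\chi|\prec\Delta^2.$$
Outside $I$, the vector $h$ has $O_\prec(m\sqrt\Delta)$ old entries of size $O_\prec(\Delta)$ and at most $L$ new entries of size $O_\prec(1)$. This proves the second estimate in (9).

Now put $\bar\vartheta=(1+\bar\chi)\theta-\bar\psi$. By Step 3, $\bar\vartheta-\vartheta\prec(m\Delta)^{-1/2}$. Let $\bar{\mathbb E}$ denote expectation in the model (7) at the parameters $(t,\bar\vartheta,\bar\psi,\bar\chi)$, treated as constants. We claim that, with $\mathsf e=\sqrt m\,\Delta^{5/4}$,
$$\bar{\mathbb E}\,v\cdot h\prec\mathsf e,\qquad \bar{\mathbb E}\,u\cdot h-\bar\chi m\nu^2\prec\mathsf e,\qquad \bar{\mathbb E}\,(v'-v)\cdot h\prec\mathsf e. \tag{17}$$

For the first two estimates, compare the last two equations of (16) with their $\bar{\mathbb E}$-counterparts. There are four sources of error.

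- The quantities $|I|$, $v_I\cdot u_I$, $|u_I|^2$ and $R^2$ fluctuate by $O_\prec(\sqrt m)$. They are multiplied by $\bar\psi$ or $\bar\chi$, giving $O_\prec(\sqrt m\Delta^2)$. Under $\bar{\mathbb E}$ we have $h_I=k_I$ except with probability $e^{-m^c}$, and $\zeta_I$ contributes mean zero.

- The sums $\sum_{j\notin I}v_jh_j$ and $\sum_{j\notin I}u_jh_j$ differ from their $Q_{\mathcal P}$-means by $O_\prec(\Delta(m\sqrt\Delta)^{1/2}+\sqrt L)=O_\prec(\mathsf e)$.

- The derivatives of these means in $\psi$ and $\chi$ are $O_\prec(m\sqrt\Delta)$. Changing to $\bar\psi,\bar\chi$ costs $O_\prec(\sqrt m\Delta^{3/2})$.

- We have $\partial_\vartheta h_j=(v_j-v_j')\mathbf 1_{j\in S'}$. The derivatives of the means in $\vartheta$ are therefore $O_\prec(m\Delta^2+L)$, and changing to $\bar\vartheta$ costs $O_\prec(\sqrt m\Delta^{3/2})$.

For the third estimate, the corresponding sum vanishes in the data. Its terms are $h_j(k_j-h_j)/\vartheta$. There are $O_\prec(m\Delta)$ nonzero old terms. Each is $O_\prec(\Delta^2)$, with derivative $O_\prec(\Delta)$ in $\psi,\chi$ and $O_\prec(\Delta^2)$ in $\vartheta$. The $L$ new terms and their derivatives are $O_\prec(1)$. Concentration and the same changes of parameters prove (17).

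**Step 5: the drift is the analytical curve.** The barred parameters have $\delta=0$. By (14), the law of $(\beta,b',v')$ under $\bar{\mathbb E}$ is exactly the cavity model (1) at size $p'$, with threshold $\bar\vartheta$ and noise variance
$$\bar\nu^2=(1+\bar\chi)^2\nu^2+t^2.$$
We show that it nearly solves (2).

First, (15) and (17) give $\bar{\mathbb E}|S'|=m+O_\prec(\mathsf e)$. Next, $|h|^2=h\cdot k-\bar\vartheta(v'-v)\cdot h$, and integration by parts gives $\bar{\mathbb E}\,\zeta\cdot h=t\,\bar{\mathbb E}|S'|$. Hence
$$\bar{\mathbb E}|h|^2=\bar\chi^2m\nu^2+mt^2+O_\prec(\mathsf e).$$
Using (2) at $p$, we find
$$n\sigma^2+\bar{\mathbb E}|u+h|^2=m\nu^2+2\bar\chi m\nu^2+\bar\chi^2m\nu^2+mt^2+O_\prec(\mathsf e)=m\bar\nu^2+O_\prec(\mathsf e).$$
Lemma 4 at $p'$ now gives $m(\bar\nu^2-\nu_{p'}^2)\prec\mathsf e$.

Finally, by (8) and (16), in the data
$$\begin{aligned}2u\cdot h+|h|^2&=2u\cdot e+2\bar\chi R^2+\chi^2R^2+(m-1)t^2\\&=2u\cdot e+m(\bar\nu^2-\nu^2)+O_\prec(\mathsf e).\end{aligned}$$
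This proves (10). ∎

#### 3.4.3 *The Gaussian term*

**Proof of Theorem 1.** Fix $0=s_0<s_1<\dots<s_d$ and take $\Delta=(L/m)^{1/3}$. Let $h_i=b(p_{s_i})-b(p)$, and let $e_i$ be its projection onto the common subspace $\mathcal V$. By (10), it suffices to find the joint law of the $2u\cdot e_i$ on the scale $\sqrt m\Delta$.

By Lemma 6, the value of $\mathcal E$ for the pair $(p_{s_i},p_{s_l})$ is $(\Lambda+o_{\mathbb P}(1))|s_i-s_l|L$. Apply (9) to every pair. The second and third estimates in (9) allow us to pass from Euclidean distances between the $h_i$ to $\Sigma$-distances between the $e_i$. Thus
$$\frac{|e_i-e_l|_\Sigma^2}{m\Delta^2}\to\Bigl(\frac{3\Lambda|s_i-s_l|}{2\kappa}\Bigr)^{2/3} \tag{18}$$
in probability. Since $e_0=0$, this determines the limiting Gram matrix.

Condition on $(\beta,b,v,w)$. Let $O$ be any $\Sigma$-orthogonal map that acts on $\mathcal V$ and fixes its $\Sigma$-orthogonal complement. The substitution $B\mapsto BO$ preserves $\mathbb P_0$. It also preserves $W$, because $v^TO=v^T$ and the restriction of $O$ to $\mathbb R^S$ has determinant $\pm1$.

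Consider the relaxed problem
$$\min_h\ \sum_{j\notin I}|b_j+h_j|+\sum_{j\in I}v_j(b_j+h_j)$$
subject to $v\cdot h=0$, $Bh=0$ and $h_j=0$ for $j>p_{s_i}$. Let $h_i^\circ$ be its minimizer when this exists and is unique, and zero otherwise. The objective is invariant under $O$, so replacing $B$ by $BO$ replaces $h_i^\circ$ by $O^{-1}h_i^\circ$. The projections $(e_1^\circ,\dots,e_d^\circ)$ are therefore jointly rotation invariant in $\mathcal V$.

With high probability no sign changes on $I$. The relaxed and original objectives then agree near $h_i$, and convexity gives $h_i^\circ=h_i$.

Put $J=|u_I|^2-(v_I\cdot u_I)^2/|I|$. The functional $e\mapsto u\cdot e$ on $\mathcal V$ has squared dual $\Sigma$-norm $JR^2/(R^2-J)$. Proposition 5 gives
$$\frac Jm\to\nu^2\upsilon,\qquad \frac{R^2}m\to\nu^2,\qquad \frac{\dim\mathcal V}m\to1.$$
Any fixed number of coordinates of a uniform unit vector in $\mathcal V$, multiplied by $\sqrt{\dim\mathcal V}$, converge to independent standard Gaussians. Hence, given the Gram matrix, the variables $2u\cdot e_i$ are asymptotically centered Gaussian with covariance
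$$\frac{4\nu^2\upsilon}{1-\upsilon}\,\langle e_i,e_l\rangle_\Sigma.$$
By (18), after division by $\Gamma\Lambda^{1/3}\sqrt m\Delta$ they converge jointly to the $\mathcal B(s_i)$. Since $\sqrt m\Delta=m^{1/6}L^{1/3}$, the theorem follows. ∎

**Proof of Theorem 2.** For $L=1$, Lemma 6 gives $\mathcal E\Rightarrow\eta(\beta_*+\nu Z;\theta)^2$ and $\mathbb P(0<\mathcal E<1/\log m)\to0$. When $\mathcal E=0$ the increment is zero.

When $\mathcal E\ge1/\log m$, use (9), (10) and the rotation argument above. The drift $m(\nu_{p+1}^2-\nu_p^2)$ is $O(1)$. The value of $\mathcal E$ is determined by the conditioning, so the limiting Gaussian factor is independent of it. ∎

**Proof of Corollary 3.** For (a), Lemma 4 gives
$$\nu_{p+L}^2-\nu_p^2=(r_\infty'(\mu)+o(1))L/m.$$
The ratio of this drift to the scale $\Gamma(\Lambda L)^{1/3}m^{-5/6}$ tends to $r'_\infty(\mu)x^{2/3}/(\Gamma\Lambda^{1/3})$. Apply Theorem 1 at $s=1$.

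For (b), shrink the interval to avoid $1/\alpha$. Divide it into windows of length $L=\lfloor\min(\log m,\sqrt{N_m})\rfloor$, on which the drift is negligible.

The increments of $\mathcal B$ over unit intervals form an ergodic sequence. By self-similarity, the probability that its values at $0,1/d,\dots,1$ contain a rise followed later by a fall tends to one as $d\to\infty$. By Theorem 1, each window therefore contains a peak, and has variation at least $m^{-5/6}$, with high probability. This is uniform over the windows, since the theorem holds along every sequence with $p/m$ convergent in the interval.

Markov's inequality shows that, with high probability, at least half of the windows have both properties. There are at least $cm/L$ windows, which proves (b). ∎
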